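# When Does a Belt Estimate the Central σ-Field? A Regularity Threshold and Convergence Rates for Neural Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A belted neural network with small excess risk loses little information about the response. To estimate the central σ-field, its belt must also discard the rest of the predictor. We show when this happens automatically, whatever the training algorithm. Suppose that the predictor has a locally positive density, that the central σ-field is generated by a regular $d$-dimensional statistic with connected level sets, and that the belt has width $d$. If the excess risk vanishes while the encoder, its gradient and the gradient of the fitted regression stay bounded in $L_q$ for some $q>\lceil d/2\rceil$, then the belt is asymptotically measurable with respect to the central σ-field. For every $q<\lceil d/2\rceil$ this is false: on a cube, such belts can converge to any prescribed Lipschitz map, including pure noise. When the link is bi-Lipschitz and the predictor is a Lipschitz function of a uniform sufficient predictor and independent Gaussian nuisance, we bound a mean squared distance from unbiasedness by $C\Lambda^{\lceil d/2\rceil}$ times the excess risk. Here $\Lambda$ is one plus the largest slope of the fit, and $C$ does not depend on the ambient dimension. The exponent is optimal for even $d$. In this model, a network with bounded Lipschitz constants selects $d$ consistently, estimates the sufficient predictor at the regression rate and, after rounding, generates σ-fields that converge to the central σ-field.

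## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a statistic that keeps its information about a response $Y$ and as little else as possible (Li, 1991). In the nonlinear theory of Lee et al. (2013), the target is the *central σ-field* $\mathcal G$, the smallest sub-σ-field of $\sigma(X)$ given which $Y$ and $X$ are independent. A statistic is *exhaustive* if its σ-field contains $\mathcal G$, and *unbiased* if its σ-field is contained in $\mathcal G$. An estimator of $\mathcal G$ needs both properties in the limit. Exhaustiveness alone is achieved by $X$ itself.

Tang and Li (2024) proposed the belted and ensembled neural network (BENN). It minimizes a sample version of
$$E\,|g(Y)-\hat h\circ\hat f(X)|^2, \tag{1}$$
where $g(Y)$ is an ensemble of transformations of $Y$ and the encoder $\hat f$ ends in a narrow layer, the belt. They prove that a population minimizer is exhaustive, and they derive a rate for the excess risk $\mathcal L$. They observe that the quantity of real interest is the error of $\hat f$, which calls for a numerical comparison of σ-fields, and they use $\mathcal L$ in its place. This substitution rests on the idea that an exhaustive statistic of the right dimension has no room for anything else. As they acknowledge, that need not be so. The risk itself measures only what the belt has lost.

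We determine when the idea is correct. Let $d$ be the dimension of the true sufficient predictor, let the belt have width $d$, and put
$$j=\lceil d/2\rceil .$$
Our results are as follows.

1. **A threshold.** In a regular model with connected level sets, vanishing risk and $L_q$ bounds on the encoder and on the gradients force asymptotic unbiasedness when $q>j$ (Theorem 1). When $q<j$ they do not, and on a cube the belt can have any Lipschitz limit (Theorem 2).
2. **A rate.** In a model with a bi-Lipschitz link and Gaussian nuisance (Assumption 2), a distance $\rho$ from unbiasedness satisfies $E(\rho\wedge1)^2\le C\Lambda_\infty^{\,j}\mathcal L$. Here $\Lambda_\infty$ is one plus the largest slope of the fit, and $C$ is free of $p$ (Theorem 3). The exponent is optimal for even $d$ and within one of optimal for odd $d$ (Theorem 4).
3. **An estimator.** In the same model, least squares over suitable Lipschitz-constrained networks, with a rule for choosing the width, is consistent for $d$ and for $\mathcal G$ (Theorem 5).

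Theorems 1 and 3 concern the fitted functions only. They apply to any architecture and any optimizer, and they do not require the fitted decoder to be injective.

Earlier guarantees in nonlinear SDR cover one of the two properties, or obtain both from a completeness condition. Generalized sliced inverse regression is unbiased, and is exhaustive under completeness (Lee et al., 2013; see Choi et al., 2026, for rates). The network of Chen et al. (2024) is unbiased at the population level. The generative method of Xu et al. (2025) is exhaustive. Its authors note that the fitted σ-field may be too large, and they assess the fitted conditional distribution instead. Tan et al. (2026) give rates for belted generative regression. In representation learning, Sevetlidis (2026) shows that predictive accuracy cannot certify minimality when coordinates may be appended to a representation. Nelson et al. (2026) prove near-identifiability of hidden layers, assuming a locally bi-Lipschitz fitted decoder. We know of no earlier result that bounds the redundancy of a fitted bottleneck by its risk without an assumption of this kind.

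Section 2 sets up the problem at the population level. Section 3 gives the threshold and describes its precursors. Section 4 derives the convergence rate, and Section 5 applies it at the sample level. All proofs are in the Supplementary Material that follows the references.

## 2 Exhaustiveness and unbiasedness of a belt

### 2.1 The central σ-field through an ensemble

Let $\{g(\cdot,t):t\in I\}$ be an ensemble (Yin and Li, 2011), let $\mu$ be a finite measure on $I\subseteq\mathbb R$, and regard $g(Y)=g(Y,\cdot)$ as a square-integrable random element of $\mathcal H=L_2(\mu)$. Put
$$s(x)=E[g(Y)\mid X=x].$$
If distinct distributions of $Y$ give distinct means in $\mathcal H$, the central σ-field is
$$\mathcal G=\sigma\{s(X)\}.$$
All σ-fields are taken modulo null sets. We use only this description of $\mathcal G$, so the results also cover the central mean σ-field of a vector response.

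We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|u\|_q=(E|u(X)|^q)^{1/q}$ for $q>0$, with the essential supremum for $q=\infty$. The slope of a locally Lipschitz map is
$$|\nabla u|(x)=\limsup_{x'\to x}\frac{|u(x')-u(x)|}{|x'-x|}.$$
It equals the operator norm of the derivative wherever the derivative exists.

### 2.2 Belted networks and their features

**Definition 1.** A *belted network of width $k$* is a pair of locally Lipschitz maps $\hat f:\mathbb R^p\to\mathbb R^k$ and $\hat h:\mathbb R^k\to\mathcal H$. Its fit, excess risk and steepness are
$$\hat s=\hat h\circ\hat f,\qquad \mathcal L=\|\hat s-s\|_2^2,\qquad \Lambda_q=1+\|\nabla\hat s\|_q .$$
A *feature* of the belt is a locally Lipschitz real function of the form $u=\phi\circ\hat f$.

Every BENN is such a pair, with its $m$ outputs read as a step function of $t$. For a trained network, these quantities are computed with the training sample held fixed. Each coordinate of $\hat f$ is a feature. Since $\|s-E[s\mid\hat f]\|_2^2\le\mathcal L$, small risk gives approximate exhaustiveness. The next definition measures unbiasedness.

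**Definition 2.** Let $X$ and $X'$ be conditionally independent copies of the predictor given $\mathcal G$. The *redundancy* of $\hat f$ is
$$\rho=\inf\{|x-X|+|x'-X'|:\ \hat f(x)=\hat f(x')\},$$
where $x$ and $x'$ range over the support of $X$.

Thus $\rho$ is how far two equivalent predictors must be moved before the belt cannot tell them apart. It depends only on the level sets of $\hat f$, so one-to-one transformations of the belt do not change it. It vanishes almost surely exactly when $\hat f(X)$ is unbiased. Every Lipschitz feature satisfies
$$|u(X)-u(X')|\le \operatorname{Lip}(u)\,\rho. \tag{2}$$

## 3 Consistency for the central σ-field

### 3.1 The regularity threshold

**Assumption 1.** The predictor takes values in an open set $\Omega\subseteq\mathbb R^p$, where $p>d$, and its density is bounded away from zero on compact subsets of $\Omega$. On $\Omega$ we have $s=h\circ f$, where

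- $f:\Omega\to\mathbb R^d$ is $C^1$, has rank $d$ everywhere, and has connected level sets;
- $h:f(\Omega)\to\mathcal H$ is injective and $C^1$, with injective derivative.

Under this assumption, $\mathcal G=\sigma\{f(X)\}$.

**Theorem 1.** *Suppose that*

1. *Assumption 1 holds and $q>\lceil d/2\rceil$;*
2. *$(\hat h_n,\hat f_n)$ are belted networks of width $d$ whose excess risks tend to zero and whose steepness $\Lambda_q$ is bounded;*
3. *$u_n$ is a feature of $\hat f_n$, and $\|u_n\|_q+\|\nabla u_n\|_q$ is bounded.*

*Then $\|u_n-E[u_n\mid\mathcal G]\|_1\to0$.*

Taking the coordinates of $\hat f_n$ as features gives asymptotic unbiasedness of the belt. The theorem extends to estimators, with all bounds and limits holding in probability, because it is equivalent to a uniform statement over networks with given bounds. The next result shows that its exponent cannot be lowered.

**Theorem 2.** *Suppose that*

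1. *$X$ has a bounded density on $[0,1]^p$, where $p\ge d$, and $s$ is Lipschitz;*
2. *$0<q<\lceil d/2\rceil$;*
3. *$f^\dagger:[0,1]^p\to\mathbb R^d$ is any Lipschitz map.*

*Then there are belted ReLU networks of width $d$ whose excess risks tend to zero, for which $\Lambda_q$ and $\|\nabla\hat f_n\|_q$ are bounded, and for which $\hat f_n\to f^\dagger$ uniformly on $[0,1]^p$.*

For example, let $X$ be uniform, let $p\ge2d$, and let $Y$ depend only on the first $d$ coordinates. The belt can converge to the next $d$ coordinates, which are independent of $Y$, while the fit converges to the true regression.

In particular, a bound on the mean squared Jacobians of the fit and the encoder protects the belt when $d\le2$, and does not when $d\ge5$. We do not decide the endpoint $q=\lceil d/2\rceil$. The sizes of the networks in Theorem 2 are not controlled. The theorem shows that these risk and gradient bounds cannot imply consistency; it does not show that a particular algorithm fails.

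### 3.2 Varieties and precursors

Two structural conditions in Theorem 1 cannot be dropped. A belt of width $d+1$ can carry an irrelevant coordinate at no cost. If level sets are disconnected, the belt may separate their components, as $\hat f(x)=x_1$ does when $s(x)=h(x_1^2)$.

For exact fits, the link between minimal dimension and local minimality of a smooth sufficient statistic goes back to Barankin and Katz (1959). The difficulty here is that a fit is accurate only on average. A network can do anything on a set of small probability, and Theorem 2 shows that this freedom can change the whole belt.

The proof of Theorem 1 shows that a limit of maps factoring through $\mathbb R^d$ has rank at most $d$ (Proposition S1). The classical weak continuity of minors (Ball, 1977) gives this for $q>d$. The factorization halves the exponent. By the van Kampen–Flores theorem, the obstruction to passing through $\mathbb R^d$ is already visible on a complex of dimension $j$, and on such a complex an $L_q$ gradient bound with $q>j$ gives uniform control.

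Hencl and Malý (2010) obtained a related half-dimension exponent for Sobolev homeomorphisms by slicing along linked spheres. Theorem 2 uses the collapse onto a skeleton of Federer and Fleming (1960), familiar in Sobolev approximation from Bethuel (1991). Topological obstructions to reconstruction by autoencoders were studied by Batson et al. (2021) and Kvalheim and Sontag (2024). Those results ask whether a bottleneck can retain enough. We ask whether it can retain too much.

## 4 Convergence rate of the belt

### 4.1 Notations and assumptions

Let $Z$ be uniform on $[0,1]^d$, and let $W$ be an independent standard Gaussian vector of any dimension $N$.

**Assumption 2.** There are a constant $A\ge1$ and an $A$-Lipschitz map $\Psi:[0,1]^d\times\mathbb R^N\to\mathbb R^p$ such that

1. the law of $X$ has a density between $1/A$ and $A$ with respect to the law of $\Psi(Z,W)$;
2. $s\{\Psi(z,w)\}=h(z)$ for all $z$ and $w$, where $A^{-1}|z-z'|\le|h(z)-h(z')|\le A|z-z'|$.

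The sufficient predictor is then $f(X)$ with $f=h^{-1}\circ s$, and $W$ represents the nuisance. The map $\Psi$ need not be injective, and $X$ need not have a Lebesgue density.

One example is the uniform law on a cube with $f(x)=(x_1,\dots,x_d)$, or any bi-Lipschitz image of it. Another is $X=(Z-\psi(W),W)$ with $\psi$ Lipschitz, where $f(x)=x_{1:d}+\psi(x_{(d+1):p})$. In these examples $A$ need not grow with $p$.

### 4.2 Convergence rate

**Theorem 3.** *Suppose that Assumption 2 holds, and let $j=\lceil d/2\rceil$. There is a constant $C$, depending only on $d$ and $A$, and in (b) also on $q$, for which the following hold.*

*(a) Every belted network of width $d$, and every Lipschitz feature $u$ of its belt, satisfy*
$$E(\rho\wedge1)^2\le C\Lambda_\infty^{\,j}\mathcal L,\qquad \|u-E[u\mid\mathcal G]\|_2^2\le C\operatorname{Lip}(u)^2\,\Lambda_\infty^{\,j}\mathcal L. \tag{3}$$

*(b) For $j<q<\infty$ and $0<r<1$, every belted network of width $d$ satisfies*
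$$P(\rho>r)\le C\Lambda_q^{\,j}\,(\mathcal L/r^2)^{1-j/q}.$$

*(c) Every belted network of width less than $d$ satisfies $C\Lambda_\infty^{\,j}\mathcal L\ge1$.*

When the encoder and decoder have bounded Lipschitz constants, part (a) puts $\hat f$ within $O(\mathcal L^{1/2})$ of a function of $f$ in $L_2$. Conversely, extending $h^{-1}$ to a Lipschitz map on $\mathcal H$ puts $f$ within $O(\mathcal L^{1/2})$ of a function of $\hat f$. So any rate for the regression is also a rate for the sufficient predictor, in both directions. By (b), a bounded $\Lambda_q$ for a single $q>j$ already gives $\rho=O_P(\mathcal L^{1/2})$.

The proof draws the van Kampen–Flores complex in $\mathbb R^d$ so that only two of its vertices collide. It then lifts the drawing to the predictor space, sending these vertices to $X$ and $X'$. The belt must identify two points from disjoint faces. If the fit is accurate along the complex, those points must lie near $X$ and $X'$. The lift uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986), which keeps $p$ and $N$ out of the constants.

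### 4.3 Optimality of the exponent

**Theorem 4.** *Let $X$ be uniform on $[0,1]^p$, where $p>d\ge2$, and let $s(x)=h(x_1,\dots,x_d)$ with $h$ bi-Lipschitz. There are constants $c,C>0$ such that, for every sufficiently large $L$, some belted network of width $d$ has*
$$\Lambda_\infty\le CL,\qquad \mathcal L\le CL^{-\lfloor d/2\rfloor},\qquad E(\rho\wedge1)^2\ge c .$$

For even $d$, therefore, $\Lambda_\infty^{d/2}\mathcal L\to0$ forces the redundancy to vanish, while boundedness of this product does not. For odd $d$, the best exponent in the first inequality of (3) lies between $(d-1)/2$ and $(d+1)/2$, and we have not determined it.

## 5 Estimation at the sample level

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and fix $K\ge d$. For each $k\le K$, let $\mathcal N_k$ be a finite class of belted networks of width $k$, which may depend on $n$. Define
$$Q_k=\min_{\mathcal N_k}\frac1n\sum_{i=1}^n|g(Y_i)-\hat s(X_i)|^2,\qquad \hat d=\min\{k:\ Q_k\le\min_{k'}Q_{k'}+\gamma_n\}.$$
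Let $(\hat h,\hat f)$ attain $Q_{\hat d}$. Draw $U$ uniformly from $[0,1]^{\hat d}$, and round the belt coordinatewise at a resolution $\delta_n$:
$$\hat{\mathcal G}=\sigma\{\lfloor \hat f(X)/\delta_n+U\rfloor\}.$$
Here $X$ is a new predictor, and the sample and $U$ are held fixed.

**Theorem 5.** *Suppose that*

1. *Assumption 2 holds and $|g(Y)|\le A$;*
2. *every fit in every $\mathcal N_k$ is bounded by $A$ and is $L_n$-Lipschitz, where $L_n\ge1$;*
3. *$\log|\mathcal N_k|\le n\epsilon_n^2$ for each $k$, $n\epsilon_n^2\to\infty$, and some member of $\mathcal N_d$ has $\mathcal L\le\epsilon_n^2$;*
4. *$\gamma_n/\epsilon_n^2\to\infty$ and $L_n^{\,j}\gamma_n\to0$.*

*Then, with probability tending to one,*
$$\hat d=d,\qquad \mathcal L\le C\epsilon_n^2,\qquad E(\rho\wedge1)^2\le CL_n^{\,j}\epsilon_n^2 .$$
*Suppose in addition that the Lipschitz constants of all encoders and decoders are bounded in $n$, that $\delta_n\to0$, and that $\delta_n/\epsilon_n\to\infty$. Then $\|\hat f-E[\hat f\mid\mathcal G]\|_2=O_P(\epsilon_n)$, and for every bounded measurable $v$,*
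$$\|E[v(X)\mid\hat{\mathcal G}]-E[v(X)\mid\mathcal G]\|_2\to0\quad\text{in probability.} \tag{4}$$

Statement (4) is the usual strong convergence of σ-fields (Kudō, 1974).

As an example, add the smoothness conditions of Tang and Li (2024): $X\in[0,1]^p$, $f$ is Lipschitz, $\mu$ is Lebesgue measure on a bounded interval, and $s(x)(t)$ is uniformly Lipschitz in $t$. Let $K\le p-1$. Take encoders into $[0,1]^k$ and decoders with $m\asymp1/\epsilon$ outputs, both piecewise linear on regular triangulations of mesh $\epsilon$. Require their vertex values to be bounded multiples of $\epsilon$, and their Lipschitz constants to be below a large fixed bound. These maps are ReLU networks (Arora et al., 2018).

Interpolating $f$ and $h$ gives excess risk $O(\epsilon^2)$, and
$$\log|\mathcal N_k|=O\{(\epsilon^{-p}+\epsilon^{-k-1})\log(1/\epsilon)\}.$$
After enlarging $A$, Theorem 5 applies with $\epsilon_n^2\asymp(\log n/n)^{2/(p+2)}$. The polynomial rate that Tang and Li obtain for the regression thus holds for the sufficient predictor of this constrained network, with $d$ unknown.

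---

# Supplementary Material

Throughout, $j=\lceil d/2\rceil$, and the constants $c$ and $C$ may change from line to line.

## S1 Three lemmas

Let $B_d$ be the simplicial join of $\lfloor d/2\rfloor$ three-point sets and, if $d$ is odd, one further point. A face contains at most one point from each factor. Realize $B_d$ in $\{z\in\mathbb R^d:z\ge0,\ \sum_i z_i=1\}$ as follows. Place the $i$th triple at $e_{2i-1}$, $e_{2i}$ and $(e_{2i-1}+e_{2i})/2$, and place the further point at $e_d$. This is an embedding, since the $i$th pair of coordinates determines which vertex of the $i$th triple is used and its weight.

Let $K_d$ be the join of $B_d$ with one more triple $\{a_0,a_1,a_2\}$. All its maximal faces have dimension $j$. It is isomorphic to $B_{d+2}$, so it embeds in $\mathbb R^{d+1}$, affinely on faces. We call $y,y'\in K_d$ a *disjoint pair* if they lie in faces with no common vertex.

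**Lemma S1** (van Kampen–Flores). *For every continuous $\varphi:K_d\to\mathbb R^d$, some disjoint pair has $\varphi(y)=\varphi(y')$.*

*Proof.* We recall the standard argument (Matoušek, 2003, Chapter 5). The deleted join of $K_d$ consists of the formal sums $\alpha y\oplus(1-\alpha)y'$ of disjoint pairs, with $0\le\alpha\le1$. It is the join of the deleted joins of the factors. Each triple contributes a circle, and a single point contributes $S^0$. In each case, exchanging the summands is the antipodal map. The deleted join is therefore $S^{d+1}$ with its antipodal action. The map
$$\alpha y\oplus(1-\alpha)y'\mapsto\big(2\alpha-1,\ \alpha\varphi(y)-(1-\alpha)\varphi(y')\big)\in\mathbb R^{d+1}$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. ∎

Define $\kappa:K_d\to\mathbb R^d$ to be affine on faces and the identity on $B_d$, with
$$\kappa(a_0)=\kappa(a_1)=0,\qquad \kappa(a_2)=2e_1.$$
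Let $\ell(y)$ be the sum of the coordinates of $\kappa(y)$. These coordinates are nonnegative, and $|\kappa(y)|\le\ell(y)\le2$.

**Lemma S2.** *There is $c_0=c_0(d)>0$ such that every disjoint pair satisfies*
$$|\kappa(y)-\kappa(y')|\ge c_0\max\{\ell(y),\ell(y')\}.$$

*Proof.* Write $y=\alpha a_i+(1-\alpha)b$ with $b\in B_d$. If $\ell(y)>1$, then $y$ puts positive weight on $a_2$. If $\ell(y)\le1$, then $\kappa(y)=\ell(y)b$.

Suppose that a disjoint pair has $\kappa(y)=\kappa(y')\ne0$. Then $\ell(y)=\ell(y')$. If this value exceeds one, both points use $a_2$. Otherwise $b=b'$, and both points put positive weight on this point. Either case contradicts disjointness. By compactness, the inequality holds for the pairs with $t=\max\{\ell(y),\ell(y')\}\ge1$.

If $0<t<1$, one point uses $a_0$ and the other uses $a_1$. Dilate each by $1/t$ about that vertex. The new points lie in the same faces, and both sides of the inequality are multiplied by $1/t$. This reduces the claim to the case $t=1$. ∎

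**Lemma S3.** *Let $\Delta$ be a $j$-dimensional simplex and let $j<q<\infty$. There is $C=C(\Delta,q)$ such that, for every Lipschitz $\xi:\Delta\to[0,\infty)$ and every $0<\lambda\le1$,*
$$1\{\max_\Delta\xi>1\}\le C\lambda^{-j}\int_\Delta\big(1+\lambda^q|\nabla\xi|^q\big)\,1\{\xi>1/2\}\,dy .$$

*Proof.* Suppose that $\xi(y_0)>1$. Put $\eta=\min\{1,(2\xi-1)_+\}$ and $\zeta(y)=\eta\{y_0+\lambda(y-y_0)\}$. Morrey's inequality gives
$$1=\zeta(y_0)^q\le C\int_\Delta(\zeta^q+|\nabla\zeta|^q).$$
Change variables, and note that $\eta$ and $\nabla\eta$ vanish almost everywhere on $\{\xi\le1/2\}$. ∎

## S2 Proof of Theorem 1

**Proposition S1.** *Let $V\subseteq\mathbb R^p$ be open and let $j<q<\infty$. Let $G_n:V\to\mathbb R^m$ be locally Lipschitz, each constant on the level sets of some continuous map $V\to\mathbb R^d$. If $G_n\to G$ in $L_1(V)$ and $\sup_n\int_V|\nabla G_n|^q<\infty$, then the weak derivative of $G$ has rank at most $d$ almost everywhere.*

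*Proof.* The limit belongs to $W^{1,q}_{\rm loc}(V)$. Along a subsequence, the measures $|\nabla G_n|^q\,dx$ converge vaguely to a finite measure $\nu$. At almost every $x_0$, two things hold: $\nu\{\bar B(x_0,r)\}=O(r^p)$ as $r\to0$, and $G$ is differentiable in the $L_1$ sense with derivative equal to its weak derivative $M$ (Evans and Gariepy, 2015, Chapters 1 and 6).

Suppose that $M$ has rank at least $d+1$ at such a point. Choose $r_l\to0$, and then $n_l\to\infty$ fast enough. The maps
$$\tilde G_l(x)=\{G_{n_l}(x_0+r_lx)-G(x_0)\}/r_l$$
then converge to $x\mapsto Mx$ in $L_1\{B(0,2)\}$, with gradients bounded in $L_q$. Put $\mathcal E_l(x)=|\tilde G_l(x)-Mx|$.

Place $K_d$ in the unit ball, inside a $(d+1)$-dimensional subspace on which $M$ is injective. There is $c>0$ with $|My-My'|\ge2c$ for all disjoint pairs. For every $v\in B(0,1)$, Lemma S1 gives a disjoint pair with $\tilde G_l(v+y)=\tilde G_l(v+y')$. Hence $\max_{v+K_d}\mathcal E_l\ge c$.

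Apply Lemma S3 to $2\mathcal E_l(v+\cdot)/c$ on each maximal face, sum over the faces, and integrate over $v$. Fubini's theorem gives
$$1\le C\lambda^{-j}\big(\operatorname{vol}\{x\in B(0,2):\mathcal E_l(x)>c/4\}+\lambda^q\big).$$
Letting $l\to\infty$ and then $\lambda\to0$ gives a contradiction. ∎

*Proof of Theorem 1.* We may take $q<\infty$. Note that $q>1$. The $u_n$ are bounded in $W^{1,q}_{\rm loc}(\Omega)$. By Rellich's theorem, every subsequence has a further subsequence converging almost everywhere and in $L_{1,\rm loc}$ to some $u\in W^{1,q}_{\rm loc}(\Omega)$. Uniform integrability gives $\|u_n-u\|_1\to0$ along it. It suffices to show that $u(X)$ is $\mathcal G$-measurable, for then
$$\|u_n-E[u_n\mid\mathcal G]\|_1\le2\|u_n-u\|_1 .$$

Cover $\Omega$ by countably many relatively compact open sets $V$, each of which is a box in $C^1$ coordinates $(z,w)$ with $z=f(x)$. Choose them so small that, for each $V$, some bounded linear map $T:\mathcal H\to\mathbb R^d$ makes the derivative of $T\circ h$ invertible on $f(V)$.

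The maps $G_n=(T\hat s_n,u_n)$ factor through $\hat f_n$ and converge in $L_1(V)$ to $(T\circ h\circ f,u)$. By Proposition S1, this limit has rank at most $d$. So $\nabla u$ lies in the row space of the derivative of $f$ almost everywhere. The weak derivative of $u$ in $w$ therefore vanishes, and $u=\phi_V\circ f$ almost everywhere on $V$ for a measurable $\phi_V$.

For two boxes $V$ and $V'$, each $z\in f(V\cap V')$ has a fiber in $V\cap V'$ that is nonempty and open in the $w$ coordinates. By Fubini's theorem, $\phi_V=\phi_{V'}$ almost everywhere on $f(V\cap V')$. Discard the countably many exceptional null sets of $z$; their preimage under $f$ is null.

For each remaining $z$, assigning $\phi_V(z)$ to the points of $V\cap f^{-1}(z)$ defines a locally constant function on $f^{-1}(z)$. This level set is connected, so the function is a constant $\phi(z)$. The map $\phi$ is measurable because it agrees with each $\phi_V$ off the discarded set. Thus $u=\phi\circ f$ almost everywhere. ∎

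## S3 Proof of Theorem 2

Put $\delta=1/n$. Divide $[0,1]^p$ into cubes of side $\delta$, and let $S$ be the union of their faces of dimension at most $j-1$. Interpolation always refers to the standard Freudenthal triangulation of a cubical grid. It increases Lipschitz constants by at most a factor depending on $p$. Constants below do not depend on $n$ or on the parameter $t$ introduced in Step 2.

*Step 1: a code that is injective on $S$.* Move the values of $f^\dagger$ at the grid points by at most $\delta$, so that any $d+1$ or fewer of them are affinely independent. Let $F$ be their interpolant. Then $\operatorname{Lip}(F)\le C$ and $|F-f^\dagger|\le C\delta$.

Two simplices of $S$ together have at most $2j\le d+1$ vertices, so $F$ is injective on $S$. Its inverse on the polyhedron $F(S)$ is piecewise linear. Extend this inverse to a piecewise linear map $H:\mathbb R^d\to[0,1]^p$, with some finite Lipschitz constant $M_n$.

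*Step 2: collapsing most of the cube onto $S$.* Let $m_i$ be the midpoint of the grid interval containing $x_i$, and put $y_i=(x_i-m_i)/\delta$. Let $\tau(x)$ be the $j$th smallest of $|y_1|,\dots,|y_p|$. Then $\tau$ is $\delta^{-1}$-Lipschitz, and
$$\operatorname{vol}\{\tau<v\}\le\binom pj(2v)^j. \tag{S1}$$
For $0<t<1/2$, put $a(x)=\max\{\tau(x),t\}$ and
$$R_i^0(x)=m_i+\frac\delta2\,\operatorname{clip}\{2y_i/a(x)\},$$
where clip is the projection onto $[-1,1]$. When $|y_i|\ge a/2$, $R^0_i$ is the grid value nearest to $x_i$. Hence $R^0$ is continuous, $|R^0(x)-x|\le C\delta$, and $|\nabla R^0|\le C/a$ almost everywhere.

If $\tau(x)\ge t$, at least $p-j+1$ indices have $|y_i|\ge a(x)$. On the ball of radius $\delta t/10$ about $x$, the corresponding coordinates of $R^0$ are constant grid values.

Let $R$ interpolate $R^0$ on a finer grid whose simplices have diameter less than $\delta t/10$. The function $a$ is comparable at any two points of such a simplex. Therefore
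$$|R(x)-x|\le C\delta,\qquad |\nabla R|\le C/a,\qquad R(x)\in S\ \text{ whenever }\tau(x)\ge t.$$

*Step 3: the network.* Let $s_n$ interpolate $s$ on the grid of mesh $\delta$, and put
$$\hat f_n=F\circ R,\qquad \hat h_n=s_n\circ H.$$
Extend $\hat f_n$ outside the cube by first projecting onto the cube. Both maps are continuous and piecewise linear with finitely many pieces and finite-dimensional range. They are therefore ReLU networks (Arora et al., 2018).

We have $|\hat f_n-f^\dagger|\le C\delta$ and $|\nabla\hat f_n|\le C/\tau$. On $\{\tau>t\}$, the fit equals $s_n\circ R$, so its error is at most $C\delta$ and its slope is at most $C/\tau$. On the remaining set, the error is bounded and the slope is at most $CM_n/t$.

Since $q<j$, (S1) gives $\int\tau^{-q}\le C$. Consequently,
$$\mathcal L\le C(\delta^2+t^j),\qquad \|\nabla\hat s_n\|_q^q\le C(1+M_n^qt^{j-q}),\qquad \|\nabla\hat f_n\|_q\le C.$$
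Choose $t<\delta/2$ so small that $M_n^qt^{j-q}\le1$. ∎

## S4 Proof of Theorem 3

*Step 1: reduction.* Let $W'$ be an independent copy of $W$. By Assumption 2, the law of $(X,X')$ has density at most $A^3$ with respect to the law of $\{\Psi(Z,W),\Psi(Z,W')\}$. Replacing the law of $X$ by that of $\Psi(Z,W)$ changes $\mathcal L$ and $\Lambda_q$ by bounded factors. Also,
$$\|u-E[u\mid\mathcal G]\|_2^2=\tfrac12E\{u(X)-u(X')\}^2.$$
We may therefore assume that $X=\Psi(Z,W)$ and $X'=\Psi(Z,W')$. Put
$$\mathcal E(z,w)=|\hat s\{\Psi(z,w)\}-h(z)|.$$
This function is locally Lipschitz, $E\,\mathcal E(Z,W)^2=\mathcal L$, and $|\nabla\mathcal E|\le A(1+|\nabla\hat s|\circ\Psi)$.

*Step 2: a random copy of $K_d$.* Let $\beta(y)$ be the barycentric weight of $a_1$ in $y$, and put $\theta(y)=(\pi/2)\min\{1,2\beta(y)\}$. Let $O$ be the diagonal matrix whose $i$th entry is $1$ if $Z_i\le1/2$ and $-1$ otherwise. Define
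$$\Gamma(y)=\Big(Z+\tfrac14O\kappa(y),\ \ W\cos\theta(y)+W'\sin\theta(y)\Big),\qquad y\in K_d .$$

For each fixed $y$, the first component lies in $[0,1]^d$ and has density at most $2^d$. The second is an independent standard Gaussian vector. The vector $\dot W=-W\sin\theta(y)+W'\cos\theta(y)$ is standard Gaussian and independent of $\Gamma(y)$.

By the theorems of Rademacher and Fubini, the chain rule applies almost surely at almost every point of each maximal face. It gives
$$|\nabla_y(\mathcal E\circ\Gamma)|\le C\big(|\nabla_z\mathcal E|+|\langle\nabla_w\mathcal E,\dot W\rangle|\big).$$
Given $\Gamma(y)$, the inner product is a centered normal variable with variance $|\nabla_w\mathcal E|^2$. So, for every $1\le q'<\infty$,
$$E\big[|\nabla_y(\mathcal E\circ\Gamma)|^{q'}\mid\Gamma(y)\big]\le C\,|\nabla\mathcal E|^{q'}\{\Gamma(y)\}, \tag{S2}$$
where $C$ depends only on $d$ and $q'$.

*Step 3: large errors along the complex are rare.* Put $K^{(0)}=K_d$, and $K^{(m)}=\{\ell\le2^{-m}\}$ for $m\ge1$. With $c_1=c_0/(16A)$, define
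$$\mathcal B_m=\Big\{\max_{K^{(m)}}\mathcal E\circ\Gamma>c_12^{-m}\Big\},\qquad p_m=P\{\mathcal E(Z,W)>c_12^{-m-1}\}.$$
For $m\ge1$, the set $K^{(m)}$ is the union of the maximal faces through $a_0$ or $a_1$, each shrunk by the factor $2^{-m}$ about that vertex.

Apply Lemma S3 to $(\mathcal E\circ\Gamma)/(c_12^{-m})$ on each of these pieces, rescaled to the full face; for $m=0$, use all maximal faces. The factors $2^{-m}$ cancel in the gradient. Take expectations, and use (S2) and the density bound. For $j<q'<\infty$ and $0<\lambda\le1$, this gives
$$P(\mathcal B_m)\le C\lambda^{-j}E\Big[\big(1+\lambda^{q'}|\nabla\mathcal E|^{q'}\big)1\{\mathcal E>c_12^{-m-1}\}\Big],$$
where $\mathcal E$ and its gradient are evaluated at $(Z,W)$.

For $q=\infty$, take $q'=j+1$ and $\lambda=1/\Lambda_\infty$. For finite $q$, take $q'=q$ and $\lambda=p_m^{1/q}/\Lambda_q$, or let $\lambda\to0$ if $p_m=0$. In both cases,
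$$P(\mathcal B_m)\le C\Lambda_q^{\,j}\,p_m^{1-j/q}. \tag{S3}$$
This step has not used the width of the belt.

*Step 4: locating the collision.* Let the width be $d$. Lemma S1, applied to $\hat f\circ\Psi\circ\Gamma$, gives a disjoint pair $y,y'$ at which the belt, and hence the fit, takes the same value. Put $t=\max\{\ell(y),\ell(y')\}$. By Lemma S2 and the lower Lipschitz bound on $h$,
$$\frac{c_0t}{4A}\le\mathcal E\{\Gamma(y)\}+\mathcal E\{\Gamma(y')\}.$$
Thus $\mathcal B_0$ occurs if $t>1/2$, and $\mathcal B_m$ occurs if $2^{-m-1}<t\le2^{-m}$ with $m\ge1$.

Suppose that $t\le1/2$. Then each of $y$ and $y'$ puts weight at least $1/2$ on $a_0$ or on $a_1$. By disjointness they use different vertices, so we may label them with $\theta(y)=0$ and $\theta(y')=\pi/2$. It follows that
$$|\Psi\{\Gamma(y)\}-X|\le At/4,\qquad |\Psi\{\Gamma(y')\}-X'|\le At/4,$$
and so $\rho\le At/2$. In all cases,
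$$\rho\wedge1\le A\sup\{2^{-m}:\ m\ge0,\ \mathcal B_m\text{ occurs}\}, \tag{S4}$$
where the supremum of the empty set is zero.

*Step 5: proof of (a) and (b).* By (S3) and (S4),
$$E(\rho\wedge1)^2\le A^2\sum_m4^{-m}P(\mathcal B_m)\le C\Lambda_\infty^{\,j}\sum_m4^{-m}p_m\le C\Lambda_\infty^{\,j}\mathcal L .$$
Chebyshev's inequality gives $p_m\le C4^m\mathcal L$. Summing (S3) over the $m$ with $A2^{-m}>r$ proves (b).

Now let $u$ be a feature with $\operatorname{Lip}(u)=1$, and put $D=u(X)-u(X')$. By (2), both $E(|D|\wedge1)^2$ and $P(|D|>1)$ are at most $E(\rho\wedge1)^2$.

Given $Z$, the variable $D$ is symmetric and is a $\sqrt2A$-Lipschitz function of $(W,W')$. Hence $(D-1)_+$ vanishes with conditional probability at least $1/2$, and its conditional second moment is at most twice its conditional variance. The Gaussian Poincaré inequality gives
$$E[(D-1)_+^2\mid Z]\le4A^2P(D>1\mid Z).$$
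The same holds for $-D$. Since $|D|=(|D|\wedge1)+(|D|-1)_+$, we obtain $ED^2\le CE(\rho\wedge1)^2$. This completes (a).

*Step 6: proof of (c).* If the width is less than $d$, apply Lemma S1 to
$$y\mapsto\big(\hat f[\Psi\{\Gamma(y)\}],\ \theta(y),\ 0,\dots,0\big)\in\mathbb R^d.$$
The resulting pair has $\theta(y)=\theta(y')$, so Step 4 rules out $t\le1/2$. Thus $\mathcal B_0$ always occurs, and (S3) gives $1\le C\Lambda_\infty^{\,j}\mathcal L$. ∎

## S5 Proof of Theorem 4

We encode $x$ in $i=\lfloor d/2\rfloor$ trees, each drawn in a plane. The use of several trees with mismatched cuts follows embeddings into products of trees, such as that of Lang and Schlichenmaier (2005).

*Step 1: one tree.* Fix a shift $\omega\in[0,1]^p$ and an integer $M\ge1$. The cubes of level $m$ are those of the grid $\omega+2^{-m}\mathbb Z^p$. Let $\mathcal W_m$ be the union of their boundaries.

Form a tree whose vertices are the cubes of levels $0,\dots,M$ that meet $[0,1]^p$, together with a root. Join each cube to its parent, taking the root as the parent of the level-$0$ cubes. Put level $m$ at height $2^{-m}$ and the root at height $2$. Give each edge a length equal to its difference in height. Define the $L$-Lipschitz function
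$$r(x)=\max\Big[2^{-M},\ \max_{0\le m\le M}\{2^{1-m}-L\operatorname{dist}(x,\mathcal W_m)\}\Big].$$

If $2^{-m}\le r(x)<2^{1-m}$, then $x\notin\mathcal W_m$. In that case, let $T(x)$ be the point at height $r(x)$ on the edge above the level-$m$ cube containing $x$. If $r(x)=2$, let $T(x)$ be the root.

For $x'$ sufficiently near $x$, one of $T(x)$ and $T(x')$ lies above the other. Their distance is then $|r(x)-r(x')|$. As the cube is convex, $T$ is $L$-Lipschitz.

Let $b$ send each cube to its upper corner and the root to $(2,\dots,2)$, and let it be affine on edges. Then $b$ is $C$-Lipschitz, and coordinatewise
$$0\le b\{T(x)\}-x\le2r(x).$$
If $\omega$ is uniformly distributed, then for each $x$ and $0\le m\le M$,
$$P_\omega\{r(x)>2^{-m}\}\le\sum_{l=0}^mP_\omega\{\operatorname{dist}(x,\mathcal W_l)<2^{1-l}/L\}\le4p(m+1)/L. \tag{S5}$$

*Step 2: the network.* Take $i$ independent shifts, giving $(T_l,r_l,b_l)$ for $l=1,\dots,i$. Embed each finite tree piecewise linearly in $\mathbb R^2$. Let $\hat f$ list the images of $T_1(x),\dots,T_i(x)$, followed by a zero if $d$ is odd.

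The coordinatewise minimum $\hat x=\min_lb_l\{T_l(x)\}$ is a Lipschitz function of $\hat f(x)$, and this function extends to $\mathbb R^d$. As a function of $x$, the point $\hat x$ is $CL$-Lipschitz and satisfies $|\hat x-x|\le C\min_lr_l(x)$.

Let the decoder apply $h$ to the first $d$ coordinates of $\hat x$, projected onto $[0,1]^d$. Then $\Lambda_\infty\le CL$. By (S5) and independence, the average of $\mathcal L$ over the shifts is at most
$$C4^{-M}+C\sum_{m\ge0}4^{-m}\{4p(m+1)/L\}^i .$$
For $M$ large, this is at most $CL^{-i}$. Fix shifts for which $\mathcal L$ does not exceed its average.

*Step 3: the redundancy.* Let $\eta=1/(64p)$ and $L\ge4/\eta$, and consider the first tree. If $x$ is at distance at least $\eta/2$ from $\mathcal W_1$, then $r_1(x)\le1/2$. So $T_1(x)$ lies in the subtree of the level-$1$ cube containing $x$. These subtrees are disjoint.

The last coordinates of $X$ and $X'$ are independent and uniform, so they differ by more than $1/2$ with probability $1/4$. The probability that $X$ or $X'$ is within $\eta$ of $\mathcal W_1$ is at most $8p\eta=1/8$.

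With probability at least $1/8$, therefore, the balls of radius $\eta/2$ about $X$ and $X'$ are mapped into disjoint subtrees. On this event, $\rho\ge\eta/2$. ∎

## S6 Proof of Theorem 5

For a fit $\hat s$, put
$$\xi=|g(Y)-\hat s(X)|^2-|g(Y)-s(X)|^2.$$
Then $E\xi=\mathcal L$ and $|\xi|\le4A|\hat s(X)-s(X)|\le8A^2$, so $E\xi^2\le16A^2\mathcal L$. By Bernstein's inequality and a union bound, with probability at least $1-2K\exp(-n\epsilon_n^2)$, the sample means satisfy
$$|E_n\xi-\mathcal L|\le\mathcal L/2+C\epsilon_n^2$$
simultaneously over all the classes.

On this event, $E_n\xi\ge-C\epsilon_n^2$ for every network, while the minimum of $E_n\xi$ over $\mathcal N_d$ is at most $C\epsilon_n^2$. Since $\gamma_n/\epsilon_n^2\to\infty$, we have $\hat d\le d$ for large $n$.

By Theorem 3(c), every narrower network has $E_n\xi\ge cL_n^{-j}-C\epsilon_n^2$. For large $n$ this exceeds $C\epsilon_n^2+\gamma_n$. Hence $\hat d=d$ and $\mathcal L\le C\epsilon_n^2$. Theorem 3(a) gives the bound on $\rho$. When the Lipschitz constants are bounded, it also gives $\|\hat f-\bar f\|_2\le C\epsilon_n$, where $\bar f=E[\hat f\mid\mathcal G]$.

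It remains to prove (4). Work on the same event, and put
$$T=\lfloor\hat f(X)/\delta_n+U\rfloor,\qquad T'=\lfloor\bar f/\delta_n+U\rfloor.$$
For fixed $U$, the variable $T'$ is $\mathcal G$-measurable. Averaging over $U$ gives
$$E_UP(T\ne T')\le C\|\hat f-\bar f\|_1/\delta_n\to0. \tag{S6}$$
Write $v(X)=v_0+v_1$, where $v_0=E[v(X)\mid\mathcal G]$.

First, $E[v_1\mid\hat{\mathcal G}]=\chi(T)$ for a function $\chi$ bounded by $\|v_1\|_\infty$. Since $E\{v_1\chi(T')\}=0$,
$$\|\chi(T)\|_2^2=E[v_1\{\chi(T)-\chi(T')\}]\le2\|v_1\|_\infty^2P(T\ne T').$$
This tends to zero in probability by (S6).

Second, for any $\eta>0$ there is a bounded Lipschitz function $\psi$ on $\mathcal H$ with $\|v_0-\psi\{s(X)\}\|_2\le\eta$. The $\hat{\mathcal G}$-measurable vector $\tilde f=\delta_n(T-U)$ lies within $\sqrt d\,\delta_n$ of $\hat f(X)$. Therefore
$$\|v_0-E[v_0\mid\hat{\mathcal G}]\|_2\le\|v_0-\psi\{\hat h(\tilde f)\}\|_2\le\eta+C\operatorname{Lip}(\psi)(\epsilon_n+\delta_n).$$
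Letting $n\to\infty$ and then $\eta\to0$ proves (4). ∎
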